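# Malliavin Calculus in the Direction of a Finite Markov Chain: Rigidity and Positivity Sets of the Ornstein–Uhlenbeck Semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Malliavin calculus in the filtration of a regime-switching model with a finite irreducible chain and atomless Lévy measures. No square-integrable derivative in the direction of a jump martingale of the chain, defined on the indicators of the regimes, satisfies both the duality formula and the fundamental theorem of calculus. Both rules hold for any orthonormalization of the noise that has a chaos expansion, and we ask at which times the resulting Ornstein–Uhlenbeck semigroup preserves positivity. Below an explicit threshold $\tau_*$, there are only finitely many such times. If $\tau_*<\infty$, an explicit orthonormalization preserves positivity from $\tau_*$ on. Every additive submonoid of $[0,\infty)$ consisting of a finite set and a closed half-line occurs. The usual chain rules can be achieved exactly when the rows of the rate matrix are permutations of one another and the Lévy measures have equal mass. The method also shows that a finite-dimensional normal martingale with the chaotic representation property has a positive Ornstein–Uhlenbeck semigroup if and only if its increments are independent.

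*Mathematics Subject Classification.* 60H07, 60J27, 60G44, 47D07.

*Key words.* Malliavin calculus, regime switching, chaos expansion, Mehler formula, Wallach set.

## 1. Introduction

Regime-switching jump-diffusions are driven by a Brownian motion, a modulated Poisson measure and the martingales $\widetilde\Phi_j$ that compensate the jumps of a Markov chain into each state $j$; see, e.g., [22]. Following the approach of [16], Menoukeu-Pamen [15] expresses the adjoint processes of a control problem through Malliavin derivatives in these three directions. For the direction $\widetilde\Phi$, he states a duality formula and a fundamental theorem of calculus modelled on the Lévy case [15, (4.3), (4.6)]. The martingales $\widetilde\Phi_j$, however, have random intensities. It is natural to ask which chains carry such a calculus, and how much of it remains for the others.

One can freeze the chain and differentiate only the Brownian motion, as in [11]. To differentiate the chain itself, one can use a chaos expansion. Such expansions go back to Kroeker [13] and Biane [2]; see also [4] for marked point processes and [17] for a representation with random kernels in regime-switching models. Any normal martingale with a chaos expansion has a derivative and an Ornstein–Uhlenbeck semigroup $(P_\tau)$ [14, 18]. The classical product formulas need not carry over; see [19] for the Azéma martingales.

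A basic test for such a calculus is whether $P_\tau$ preserves positivity. The chain rules imply this property, and it makes $P_\tau$ a contraction on every $L^p$. It holds on Wiener space and, by Surgailis [20], on Poisson space. To our knowledge it has not been examined for Markov chains.

We work in the filtration of the model, with a finite irreducible chain and atomless Lévy measures. We first show that the two rules stated for $\widetilde\Phi$ are incompatible, for every such chain, once the indicators of the regimes have square-integrable derivatives (Theorem 3.1). We then adapt Biane's construction, replacing the noise by an orthonormal family of martingales, which we call a frame (Theorem 3.3).

The main result, Theorem 4.1, concerns the set
$$W=\{\tau\ge0:\ P_\tau\text{ preserves positivity}\}.$$
Suppose for simplicity that there is no Poisson part and that all states have the same number of successors. If $\ell_i(k)$ is the $k$th largest transition rate out of $i$, put
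$$\tau_*=\frac12\max_{i,j,k}\log\frac{\ell_i(k)}{\ell_j(k)}.$$
For every frame with a chaos expansion, including path-dependent frames, $W\cap[0,\tau_*)$ is finite. For the frame that labels transitions by their rank, $W$ contains $[\tau_*,\infty)$, so the semigroup is eventually positive in the sense of [5]. For this frame the exceptional times obey no restriction except that $W$ is closed under addition.

In particular, the Wallach (or Gindikin) sets of the cones of positive definite real matrices [9] occur. A related discreteness of admissible correlations is known for Al-Salam–Chihara polynomials [3]. Our proofs use two correlated copies of a filtration, a device that goes back to Tsirelson [21].

Section 2 describes the noise and defines frames. Section 3 treats non-existence and existence of the derivative. Section 4 proves the main theorem and characterizes the models that admit chain rules. Section 5 gives two examples and an application to general normal martingales.

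## 2. Framework

Fix $T>0$. Let $\alpha$ be an irreducible Markov chain on a finite set $\mathbb S$ with at least two elements, with rate matrix $\Lambda=(\lambda_{ij})$ and $\alpha(0)=i_0$. Given $\alpha$, let $N$ be a Poisson measure on $[0,T]\times\mathbb R_0$ with intensity $\nu_{\alpha(t-)}(d\zeta)\,dt$, where $\mathbb R_0=\mathbb R\setminus\{0\}$. Let $B$ be a Brownian motion independent of $(\alpha,N)$.

We work on the canonical space $(\Omega,P)$ of $(B,N,\alpha)$, which is standard Borel. The filtration $(\mathcal F_t)$ is the usual augmentation of the natural one. The following holds throughout.

**Assumption A1.** The Lévy measures $\nu_i$ have no atoms. They may be zero, finite or infinite.

Let $\Phi_j(t)$ count the jumps of $\alpha$ into $j$, and put
$$\lambda_j(t)=\lambda_{\alpha(t-)j}\mathbf 1_{\{\alpha(t-)\ne j\}},\qquad \widetilde\Phi_j(t)=\Phi_j(t)-\int_0^t\lambda_j(s)\,ds.$$
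We combine $N$ and the $\Phi_j$ into one random measure $J$ with marks in $\mathsf E=\mathbb R_0\sqcup\mathbb S$. Its compensator is $\mu_{\alpha(t-)}(de)\,dt$, where
$$\mu_i=\nu_i+\sum_{j\ne i}\lambda_{ij}\delta_j.$$
Write $\widetilde J$ for the compensated measure, and let $\mathfrak h_i=\mathbb R\oplus L^2(\mu_i)$. For a square-integrable predictable process $\varphi(t)=(\varphi_0(t),\varphi_1(t,\cdot))\in\mathfrak h_{\alpha(t-)}$, set
$$\int\varphi\cdot d\Xi=\int\varphi_0\,dB+\iint\varphi_1\,d\widetilde J.$$

**Definition 2.1.** A *frame* is a separable real Hilbert space $H$ together with a predictable family of unitary maps $U_t:H\to\mathfrak h_{\alpha(t-)}$. Its martingales are
$$M_t(h)=\int_0^tU_sh\cdot d\Xi(s),\qquad h\in H.$$
The frame is *Markov* if $U_t$ is a function of $\alpha(t-)$ alone.

We have $\langle M(h),M(g)\rangle_t=\langle h,g\rangle t$ and $\int\varphi\cdot d\Xi=\int U^*\varphi\cdot dM$. For $f_n\in L^2(\{0<t_1<\dots<t_n<T\};H^{\otimes n})$, let $I_n(f_n)$ be the iterated integral with respect to $M$. The maps $I_n$ are isometries with mutually orthogonal ranges, called the chaoses. The frame is *complete* if every $F\in L^2(P)$ has an expansion
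$$F=\sum_{n\ge0}I_n(f_n).\tag{2.1}$$

For a complete frame, the rule $D1=0$ and the fundamental theorem of calculus
$$D_s\int_0^t\varphi\cdot dM=\varphi(s)+\int_s^tD_s\varphi(r)\cdot dM_r,\qquad s<t,\tag{2.2}$$
define an $H$-valued derivative on each chaos by induction. It extends to a closed operator on $\mathbb D_{1,2}=\{F:\sum n\|f_n\|^2<\infty\}$, and
$$E\int_0^T\|D_tF\|^2dt=\sum_nn\|f_n\|^2,\qquad E\Big[F\int_0^T\varphi\cdot dM\Big]=E\int_0^T\langle D_tF,\varphi(t)\rangle\,dt.\tag{2.3}$$
These are identities between kernels, so they are the same as on Wiener space; see [14, 18].

Write $U_tD_tF=(D^B_tF,D^J_{t,\cdot}F)$. By (2.3), these components satisfy the duality formulas [15, (4.1)–(4.3)]. We say that the frame *satisfies the chain rules* if, for all $F\in\mathbb D_{1,2}$ and all $\phi\in C^1(\mathbb R)$ with bounded derivative, $\phi(F)\in\mathbb D_{1,2}$ and
$$D^B_t\phi(F)=\phi'(F)D^B_tF,\qquad D^J_{t,e}\phi(F)=\phi(F+D^J_{t,e}F)-\phi(F).\tag{2.4}$$

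The Ornstein–Uhlenbeck semigroup of a complete frame is
$$P_\tau F=\sum_ne^{-n\tau}I_n(f_n).$$
Our problem is to determine its positivity set $W$. This set is closed, contains $0$, and is stable under addition.

## 3. Malliavin derivatives for a regime-switching noise

### 3.1. A non-existence theorem

We first explain why the martingales $\widetilde\Phi_l$ have to be replaced.

**Theorem 3.1 (Non-existence).** *Let $l\in\mathbb S$, and let $\mathbb D$ be a subspace of $L^2(P)$ containing all the variables $\mathbf 1_{\{\alpha(t)=i\}}$. No linear operator $D:\mathbb D\to L^2(\lambda_l(s)\,ds\,dP)$ has both of the following properties.*

1. *For $F\in\mathbb D$ and bounded predictable $\varphi$,*
$$E\Big[F\int_0^T\varphi\,d\widetilde\Phi_l\Big]=E\int_0^T\varphi(s)\,D_sF\,\lambda_l(s)\,ds.$$
2. *If $\varphi(r)=f(\alpha(r-))$ and $\int_0^t\varphi\,d\widetilde\Phi_l\in\mathbb D$ for all $t$, then $D_s\varphi(r)$ has a jointly measurable version, predictable in $r>s$, and for all $t$,*
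$$D_s\int_0^t\varphi\,d\widetilde\Phi_l=\varphi(s)+\int_s^tD_s\varphi(r)\,d\widetilde\Phi_l(r),\qquad s<t.$$

**Remark 3.2.** This does not contradict the maximum principle [15, Theorem 4.2]. Its proof appeals to the duality formulas and not to property (2).

*Proof of Theorem 3.1.* Let $A=\{i\ne l:\lambda_{il}>0\}$, which is non-empty, and let $G(r)=\mathbf 1_{\{\alpha(r-)\notin A\}}$. Then $\int_0^tG\,d\widetilde\Phi_l=0$ for all $t$.

Apply (2) with $\varphi=G$. For a.e. $s$, on the event $\{\alpha(s-)\in A\}$, the process $\int_s^tD_sG(r)\,d\widetilde\Phi_l(r)$ vanishes at all rational $t>s$, hence identically. Its jumps vanish, so its integrand is zero $\lambda_l(r)\,dr\,dP$-a.e. on that event. By Fubini's theorem we can fix $r\in(0,T)$ such that, for a.e. $s<r$,
$$D_sG(r)=0\quad\text{a.s. on }\{\alpha(s)\in A,\ \alpha(r)\in A\}.\tag{3.1}$$

Fix $i\in A$. Put $p(s)=P(\alpha(s)=i)$ and $u(s,j)=P(\alpha(r)\notin A\mid\alpha(s)=j)$. By the Itô formula,
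$$G(r)=E[G(r)]+\sum_j\int_0^r\big(u(s,j)-u(s,\alpha(s-))\big)\,d\widetilde\Phi_j(s).$$
Use (1) with $\varphi(s)=g(s)\mathbf 1_{\{\alpha(s-)=i\}}$ for arbitrary bounded deterministic $g$. For a.e. $s<r$ we obtain
$$E\big[D_sG(r)\mathbf 1_{\{\alpha(s)=i\}}\big]=p(s)\big(u(s,l)-u(s,i)\big).$$
By (3.1), the variable in the expectation vanishes outside an event of probability $p(s)u(s,i)$. The Cauchy–Schwarz inequality gives
$$E\big[|D_sG(r)|^2\mathbf 1_{\{\alpha(s)=i\}}\big]\ge p(s)\frac{(u(s,l)-u(s,i))^2}{u(s,i)}.$$
As $s\uparrow r$, we have $p(s)\to p(r)>0$, $u(s,l)\to1$ and $u(s,i)=O(r-s)$. The right side is therefore at least $c/(r-s)$ near $r$, with $c>0$. Since $\lambda_{il}>0$, this contradicts $DG(r)\in L^2(\lambda_l(s)\,ds\,dP)$. ∎

### 3.2. An existence theorem

For a chain without Brownian or Poisson part, the completeness statement below is due to Biane [2].

**Theorem 3.3 (Existence).** *A frame exists if and only if either all the $\nu_i$ are non-zero, or all are zero and every state has the same number of successors. In that case Markov frames exist. Every Markov frame is complete, and its space $\mathbb D_{1,2}$ contains all the variables $f(\alpha(t))$.*

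*Proof.* Every state is occupied with positive probability at each $t>0$. So a frame exists exactly when all the $\mathfrak h_i$ have the same dimension, and then a Markov frame exists. By Assumption A1, each $L^2(\nu_i)$ is zero or infinite-dimensional. This gives the stated condition.

Fix a Markov frame and write $\iota=\sqrt{-1}$. Let $\beta(s)$, $\psi(s,\zeta)$ and $v(s,i)$ be bounded real Borel functions, with $\psi=0$ for $\zeta$ in a fixed neighbourhood of $0$. Put
$$Z_t=\exp\Big\{\iota\int_0^t\beta\,dB+\iota\int_0^t\!\!\int_{\mathbb R_0}\psi\,dN+\iota\int_0^tv(s,\alpha(s))\,ds\Big\}.$$
The variables $Z_T$ generate $\mathcal F_T$ and are stable under products and conjugation. They are therefore total in complex $L^2(P)$.

Let $K$ be any separable complex Hilbert space and let $f:\mathbb S\to K$. Solve $\partial_su+\Lambda u+cu=0$ with $u(t,\cdot)=f$, where
$$c(s,i)=-\tfrac12\beta(s)^2+\iota v(s,i)+\int(e^{\iota\psi(s,\zeta)}-1)\,\nu_i(d\zeta).$$
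Since $\operatorname{Re}c\le0$, the Feynman–Kac formula gives $\|u\|_\infty\le\|f\|_\infty$. By the Itô formula,
$$Z_tf(\alpha(t))=u(0,i_0)+\int_0^tZ_{s-}\,g(s,\alpha(s-))\cdot d\Xi(s),$$
where the Brownian, Poisson and chain components of $g(s,i)$ are
$$\iota\beta(s)u(s,i),\qquad(e^{\iota\psi(s,\zeta)}-1)u(s,i),\qquad u(s,j)-u(s,i).$$
As the frame is Markov, this can be written
$$Z_tf(\alpha(t))=u(0,i_0)+\int_0^tZ_{s-}\,f_s(\alpha(s-))\cdot dM_s.\tag{3.2}$$
Here $f_s:\mathbb S\to K\otimes H$ is deterministic, and $\|f_s\|_\infty\le C\|f\|_\infty$ with $C$ independent of $K$, $f$ and $t$.

For fixed $s$, the integrand in (3.2) equals $Z_sf_s(\alpha(s))$ a.s., which has the same form as the left side. By induction on $n$ and the Itô isometry, the squared distance from $Z_tf(\alpha(t))$ to the sum of the chaoses of order less than $n$ is at most
$$\|f\|_\infty^2\,\frac{(C^2t)^n}{n!}.$$
Taking $f=1$ proves completeness. Taking $Z=1$ shows that $f(\alpha(t))\in\mathbb D_{1,2}$. ∎

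## 4. Positivity of the Ornstein–Uhlenbeck semigroup

Put $\ell_i(0)=\nu_i(\mathbb R_0)\in[0,\infty]$. Let $\ell_i(1)\ge\ell_i(2)\ge\cdots$ be the off-diagonal entries of row $i$ of $\Lambda$ in decreasing order. Define
$$\mathfrak d(i,j)=\frac12\max_{k\ge0}\Big|\log\frac{\ell_i(k)}{\ell_j(k)}\Big|,\qquad\tau_*=\max_{i,j}\mathfrak d(i,j),\tag{4.1}$$
with the conventions $0/0=\infty/\infty=1$. Then $\mathfrak d$ is a pseudometric with values in $[0,\infty]$.

When $\tau_*<\infty$, we single out a Markov frame. In this case all states have the same number $m$ of successors. List those of $i$ as $i\cdot1,\dots,i\cdot m$, so that the rate from $i$ to $i\cdot k$ is $\ell_i(k)$.

The masses $\ell_i(0)$ are all zero, all positive and finite, or all infinite. Let $\mathsf X$ be $\emptyset$, $(0,1)$ or $(0,\infty)$, respectively. Equip $\mathsf Y=\mathsf X\sqcup\{1,\dots,m\}$ with the sum $\kappa$ of Lebesgue measure and counting measure. Define $a_i$ on $\mathsf Y$ by $a_i(k)=\ell_i(k)$ for $1\le k\le m$. On $\mathsf X$, let $a_i=\ell_i(0)$ in the finite case and $a_i=1$ in the infinite case. Then
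$$\mathfrak d(i,j)=\tfrac12\max_{y\in\mathsf Y}|\log(a_i(y)/a_j(y))|.$$

By the isomorphism theorem for atomless measures, there is an isomorphism modulo null sets $\chi_i:(\mathsf Y,a_i\kappa)\to(\mathsf E,\mu_i)$ with $\chi_i(k)=i\cdot k$. A *ranked frame* is given by $H=\mathbb R\oplus L^2(\kappa)$ and
$$U_t(h_0,h_1)=\big(h_0,\ (h_1/\sqrt{a_i})\circ\chi_i^{-1}\big)\quad\text{on }\{\alpha(t-)=i\}.$$
It is complete by Theorem 3.3.

**Theorem 4.1 (Positivity sets).** *Under Assumption A1, the following hold.*

1. *If $\tau_*=\infty$, then $W=\{0\}$ for every complete frame.*
2. *If $\tau_*<\infty$, then $W\cap[0,\tau_*)$ is finite for every complete frame, and $[\tau_*,\infty)\subset W$ for every ranked frame.*
3. *Conversely, let $0<\theta<\infty$, and let $\Gamma\subset[0,\theta)$ be a finite set containing $0$ such that $\Gamma\cup[\theta,\infty)$ is stable under addition. There is a finite irreducible chain, with all $\nu_i=0$ and with $\tau_*=\theta$, whose ranked frame has $W=\Gamma\cup[\theta,\infty)$.*

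**Corollary 4.2 (Rigidity).** *Under Assumption A1, the following are equivalent.*

1. *Some complete frame satisfies the chain rules (2.4).*
2. *Some complete frame has $W=[0,\infty)$.*
3. *The rows of $\Lambda$ are permutations of one another, and $\nu_i(\mathbb R_0)$ does not depend on $i$.*

**Remark 4.3.** These results concern the filtration of $(B,N,\alpha)$, in which the adjoint equations of [15] are posed. Any such model can also be driven by a Poisson measure on a larger space. The classical calculus is available there, but derivatives of $\mathcal F_T$-measurable variables need not be $\mathcal F_T$-measurable.

### 4.1. A Mehler formula

Fix a complete frame. For $\tau>0$ we write $\rho=e^{-\tau}$. On $\Omega\times\Omega$, a prime denotes evaluation at the second coordinate.

A *$\rho$-coupling* is a probability $Q$ on $\Omega\times\Omega$, with both marginals $P$, such that for all $h,g\in H$ the processes
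$$M_t(h),\qquad M'_t(g),\qquad M_t(h)M'_t(g)-\rho\langle h,g\rangle t$$
are martingales in the joint filtration. Stochastic integrals against $M$ or $M'$ then remain martingales. In particular, $J$ and $J'$ keep their compensators.

**Lemma 4.4.** *We have $\tau\in W$ if and only if a $\rho$-coupling exists. It is then unique, is denoted by $Q_\tau$, and satisfies*
$$E_{Q_\tau}[FG']=E[F\,P_\tau G],\qquad F,G\in L^2(P).\tag{4.2}$$

*Proof.* Under a $\rho$-coupling $Q$, induction gives $E_Q[I_n(f)I_n(g)']=\rho^n\langle f,g\rangle$ and shows that chaoses of different orders are orthogonal. Completeness yields (4.2), which implies positivity and uniqueness.

Conversely, let $\tau\in W$. The function $(A,C)\mapsto E[\mathbf 1_AP_\tau\mathbf 1_C]$ is non-negative and countably additive in each argument. On standard Borel spaces, such a function extends to a measure $Q$ on the product [7, III.74]. Both marginals are $P$, because $P_\tau$ is symmetric and $P_\tau1=1$. Approximation by simple functions gives (4.2).

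Let $s<t$, and let $F,G$ be bounded and $\mathcal F_s$-measurable. Put $\xi(h)=M_t(h)-M_s(h)$. The kernels of $G$ are supported on times before $s$. Thus $P_\tau G$ is $\mathcal F_s$-measurable, and multiplication by $\xi(g)$ raises the order of each chaos component of $G$ by one. Hence
$$P_\tau(G\xi(g))=\rho\,(P_\tau G)\,\xi(g).$$
By (4.2), $E_Q[FG'\xi(h)]=0$, and by symmetry $E_Q[FG'\xi'(g)]=0$. Also,
$$E_Q[FG'\xi(h)\xi'(g)]=\rho E[F(P_\tau G)\xi(h)\xi(g)]=\rho\langle h,g\rangle(t-s)E_Q[FG'].$$
The monotone class theorem gives the three martingale properties. ∎

The next lemma says that a coupling can avoid a product of two events only at isolated times $\tau$.

**Lemma 4.5.** *Let $(A_t)$ and $(C_t)$ be jointly measurable families of events with $\int_0^TP(A_t)P(C_t)\,dt>0$. The set*
$$\Big\{\tau\in W\setminus\{0\}:\ \int_0^TQ_\tau(A_t\times C_t)\,dt=0\Big\}$$
*has no accumulation point in $(0,\infty)$. It is empty if $C_t$ is the complement of $A_t$ for all $t$.*

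*Proof.* By (4.2), the integral equals $\int_0^TE[\mathbf 1_{A_t}P_\tau\mathbf 1_{C_t}]\,dt$. This is a power series in $\rho$ with absolutely summable coefficients and a positive constant term. Its zeros cannot accumulate in $(0,1)$.

For the second statement, if $\mathbf 1_A=\sum I_n(f_n)$, then
$$E[\mathbf 1_AP_\tau\mathbf 1_{A^c}]=\sum_{n\ge1}(1-\rho^n)\|f_n\|^2\ge(1-\rho)P(A)P(A^c).\qquad∎$$

### 4.2. The coupled chains

**Lemma 4.6.** *For every complete frame and every $\tau\in W\setminus\{0\}$,*
$$\mathfrak d(\alpha(t),\alpha'(t))\le\tau\qquad dt\otimes Q_\tau\text{-a.e.}$$

*Proof.* Put $V_t=U_t(U'_t)^*$, a unitary map from $\mathfrak h_{\alpha'(t-)}$ onto $\mathfrak h_{\alpha(t-)}$. Under $Q_\tau$,
$$d\Big\langle\int\varphi\cdot d\Xi,\int\varphi'\cdot d\Xi'\Big\rangle_t=\rho\langle\varphi(t),V_t\varphi'(t)\rangle\,dt.\tag{4.3}$$

Let $A,C\subset\mathsf E$ have finite measure for every $\mu_i$. The bracket $[\widetilde J(A),\widetilde J'(C)]$ counts the common jumps of $J(A)$ and $J'(C)$. It is increasing, and its increments are dominated by those of both counting processes. Take compensators, and write $i=\alpha(t-)$, $j=\alpha'(t-)$ and $V=V_t$. We get
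$$0\le\rho\langle\mathbf 1_A,V\mathbf 1_C\rangle\le\min\{\mu_i(A),\mu_j(C)\}.\tag{4.4}$$
Outside one $dt\otimes Q_\tau$-null set, this holds for all $A,C$ in a countable generating ring that covers $\mathsf E$. By approximation it then holds whenever $\mu_i(A)$ and $\mu_j(C)$ are finite.

In the same way, (4.3) and $[B,\widetilde J'(C)]=[\widetilde J(A),B']=0$ show that, outside a null set, $V$ maps $L^2(\mu_j)$ onto $L^2(\mu_i)$. We fix a point outside these null sets.

By (4.4), both $V$ and $V^{-1}=V^*$ preserve non-negative functions. So $V$ matches the extreme rays of the two positive cones. These rays are spanned by the indicators of atoms, and the atoms are the successors of $j$ and of $i$. Thus there is a bijection $\pi$ between the successors such that
$$V\big(\mathbf 1_{\{l\}}/\sqrt{\lambda_{jl}}\big)=\mathbf 1_{\{\pi(l)\}}/\sqrt{\lambda_{i\pi(l)}}.$$
Now (4.4) gives
$$\rho\sqrt{\lambda_{jl}\lambda_{i\pi(l)}}\le\min\{\lambda_{jl},\lambda_{i\pi(l)}\}.$$
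The $k$ largest rates out of $j$ are therefore matched with $k$ rates out of $i$ that are at least $\rho^2\ell_j(k)$. Hence $\rho^2\ell_j(k)\le\ell_i(k)$ for all $k\ge1$.

Passing to orthogonal complements, $V$ maps $L^2(\nu_j)$ onto $L^2(\nu_i)$. If $C\subset\mathbb R_0$ and $\nu_j(C)<\infty$, then (4.4) gives $0\le\rho V\mathbf 1_C\le1$. Therefore
$$\rho^2\nu_j(C)=\|\rho V\mathbf 1_C\|^2\le\nu_i(\mathbb R_0),$$
and so $\rho^2\ell_j(0)\le\ell_i(0)$. Exchanging the two copies gives the reverse inequalities. Thus $\mathfrak d(i,j)\le\tau$. ∎

For a ranked frame, positivity can be decided by a finite computation. Put $c_{ij}(y)=\rho\sqrt{a_i(y)a_j(y)}$. For $1\le k\le m$, consider the following moves on $\mathbb S\times\mathbb S$, whose rates may be negative:
$$(i,j)\longrightarrow\begin{cases}(i\cdot k,\ j\cdot k)&\text{at rate }c_{ij}(k),\\(i\cdot k,\ j)&\text{at rate }a_i(k)-c_{ij}(k),\\(i,\ j\cdot k)&\text{at rate }a_j(k)-c_{ij}(k).\end{cases}\tag{4.5}$$
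Let $R_\tau$ be the set of pairs reachable from $(i_0,i_0)$ by moves of strictly positive rate.

**Proposition 4.7.** *For a ranked frame and $\tau>0$, we have $\tau\in W$ if and only if $\mathfrak d\le\tau$ on $R_\tau$.*

*Proof.* Let $\tau\in W$, and let $\Pi_k$ count the transitions of rank $k$. Its compensated martingale is $\int\sqrt{a_{\alpha(t-)}(k)}\,dM_t(\mathbf 1_{\{k\}})$. Under $Q_\tau$, the common jumps of $\Pi_k$ and $\Pi'_l$ therefore have intensity $c_{\alpha(t-)\alpha'(t-)}(k)$ if $k=l$, and zero otherwise. Hence (4.5) gives the transition intensities of $(\alpha,\alpha')$.

Put $p_t(x)=Q_\tau((\alpha(t),\alpha'(t))=x)$, and let $C=2\max_i|\lambda_{ii}|$. Then $p_t(i_0,i_0)\ge e^{-Ct}$. If a move $x\to y$ has rate $q>0$, then, since intensities are a.e. non-negative,
$$\tfrac{d}{dt}p_t(y)\ge q\,p_t(x)-C\,p_t(y).$$
By induction along paths, $p_t>0$ on $R_\tau$ for all $t>0$. Lemma 4.6 gives $\mathfrak d\le\tau$ on $R_\tau$.

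Conversely, suppose that $\mathfrak d\le\tau$ on $R_\tau$. Then $c_{ij}\le\min(a_i,a_j)$ on $\mathsf Y$ for all $(i,j)\in R_\tau$. Let $(\alpha,\alpha')$ be the chain on $R_\tau$ with rates (4.5), started at $(i_0,i_0)$. Each coordinate is a Markov chain with rate matrix $\Lambda$.

Given $(\alpha,\alpha')$, take three independent Poisson measures on $[0,T]\times\mathsf X$ whose intensities with respect to $dt\otimes\kappa$ are
$$c_{\alpha\alpha'},\qquad a_\alpha-c_{\alpha\alpha'},\qquad a_{\alpha'}-c_{\alpha\alpha'}.$$
Let $N$ be the image under $\chi_{\alpha(t-)}$ of the sum of the first and second. Let $N'$ be the image under $\chi_{\alpha'(t-)}$ of the sum of the first and third. Independently, take Brownian motions $B,B'$ with correlation $\rho$.

Both triples have law $P$, and $J,J'$ have their original compensators in the joint filtration. Finally,
$$\frac{d}{dt}\langle M(h),M'(g)\rangle_t=\rho h_0g_0+\int_{\mathsf Y}\frac{h_1}{\sqrt{a_\alpha}}\frac{g_1}{\sqrt{a_{\alpha'}}}\,c_{\alpha\alpha'}\,d\kappa=\rho\langle h,g\rangle.$$
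The joint law is a $\rho$-coupling, and Lemma 4.4 applies. ∎

The exceptional times arise when a rate in (4.5) vanishes exactly and so prevents the two copies from moving far apart.

### 4.3. Proofs of the main results

*Proof of Theorem 4.1.* **(1)** The set $S_0=\{i:\mathfrak d(i,i_0)<\infty\}$ is a non-empty proper subset of $\mathbb S$. If $\tau\in W\setminus\{0\}$, Lemma 4.6 gives
$$Q_\tau(\alpha(t)\in S_0,\ \alpha'(t)\notin S_0)=0\quad\text{for a.e. }t.$$
By irreducibility, $0<P(\alpha(t)\in S_0)<1$ for $t>0$. This contradicts the second statement of Lemma 4.5.

**(2)** For a ranked frame, Proposition 4.7 gives $[\tau_*,\infty)\subset W$.

Now take any complete frame. We may assume $\tau_*>0$. Let $\tau_0$ be the smallest positive value of $\mathfrak d$. The argument of (1), with $S_0=\{i:\mathfrak d(i,i_0)=0\}$, shows that
$$W\cap(0,\tau_0)=\emptyset.\tag{4.6}$$
Choose $i,j$ with $\mathfrak d(i,j)=\tau_*$. By Lemma 4.6, every $\tau\in W\cap[\tau_0,\tau_*)$ satisfies $Q_\tau(\alpha(t)=i,\ \alpha'(t)=j)=0$ for a.e. $t$. By Lemma 4.5, there are only finitely many such $\tau$.

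**(3)** We encode $\Gamma$ in a metric on an interval of integers, and then build a chain whose pseudometric $\mathfrak d$ is this metric.

*Step 1. An integer model of $\Gamma$.* There is a strictly increasing map $n:\Gamma\cup\{\theta\}\to\mathbb Z$, with $n(0)=0$, such that for $\sigma,\tau\in\Gamma$,
$$\begin{aligned}n(\sigma)+n(\tau)&=n(\sigma+\tau)&&\text{if }\sigma+\tau<\theta,\\n(\sigma)+n(\tau)&\ge n(\theta)&&\text{if }\sigma+\tau\ge\theta.\end{aligned}\tag{4.7}$$
Indeed, these are finitely many homogeneous linear conditions with integer coefficients, and $n(\sigma)=\sigma$ is a real solution. The conditions that hold with equality at this solution define a subspace in which rational points are dense. The remaining conditions hold in a neighbourhood of the solution. So there is a rational solution, and we clear denominators.

Put $L=n(\theta)$ and $I=\{0,\dots,L\}$. For $x,y\in I$, define
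$$w(x,y)=\min\{\sigma\in\Gamma\cup\{\theta\}:\ n(\sigma)\ge|x-y|\}.$$
This is a metric. To check the triangle inequality, let $\sigma=w(x,z)$ and $\tau=w(z,y)$. If $\sigma+\tau\ge\theta$, there is nothing to prove. Otherwise (4.7) gives $|x-y|\le n(\sigma+\tau)$, so $w(x,y)\le\sigma+\tau$.

*Step 2. The chain.* There are $m=2L$ pairs $(z,\varepsilon)$ with $\varepsilon=\pm1$ and $z,z+\varepsilon\in I$. Number them $k=1,\dots,m$. If $k$ is the number of $(z,\varepsilon)$, put
$$x*k=\begin{cases}x+\varepsilon&\text{if }\varepsilon(z-x)\in n(\Gamma),\\x&\text{otherwise,}\end{cases}\qquad a_x(k)=e^{2w(z,x)-3\theta k}.$$
Then $x*k\in I$. On $I\times\mathbb Z/(m+1)\mathbb Z$, let $(x,b)$ jump to $(x*k,\ b+k)$ at rate $a_x(k)$. We call $x$ the position. The second coordinate makes the $m$ successors distinct from each other and from $(x,b)$.

Restrict the chain to a closed communicating class $\mathbb S$. The pair $(x,\varepsilon)$ moves position $x$ to $x+\varepsilon$, so every position occurs in $\mathbb S$. Start from a state with position $0$.

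Since $0\le w\le\theta$, the rate $a_x(k)$ is strictly decreasing in $k$. Thus $k$ is the rank of the transition. For two states with positions $x$ and $y$,
$$\mathfrak d=\max_{z\in I}|w(z,x)-w(z,y)|=w(x,y).$$
In particular $\tau_*=\theta$, and $[\theta,\infty)\subset W$.

*Step 3. Every $\tau\in\Gamma\setminus\{0\}$ belongs to $W$.* By Proposition 4.7, it suffices to show that no move of positive rate leaves the set $\{|x-y|\le n(\tau)\}$, on which $w\le\tau$.

Suppose that a move of rank $k$, corresponding to $(z,\varepsilon)$, leaves this set. Up to exchanging the copies, we have $x-y=\varepsilon n(\tau)$, the position $x$ moves to $x+\varepsilon$, and the position $y$ is unchanged. Since $x$ moves, $\varepsilon(z-x)=n(\sigma)$ for some $\sigma\in\Gamma$. Since $y$ and $z+\varepsilon$ lie in $I$,
$$n(\sigma)+n(\tau)=\varepsilon(z-y)<L.$$
By (4.7), $\sigma+\tau\in\Gamma$ and $\varepsilon(z-y)=n(\sigma+\tau)$. Hence $y*k=y+\varepsilon$. The move is therefore not the joint move in (4.5), and must be the move of the first copy alone. But $w(z,y)-w(z,x)=\tau$, so its rate is
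$$a_x(k)\big(1-e^{-\tau+w(z,y)-w(z,x)}\big)=0.$$

*Step 4. No $\tau\in(0,\theta)\setminus\Gamma$ belongs to $W$.* Suppose that a pair with positions $(x,0)$ lies in $R_\tau$ and that $w(x,0)\le\tau$. Then $x<L$. Also $w(x,0)<\tau$, because $\tau$ is not a value of $w$. For the rank $k$ corresponding to $(x,+1)$, the first copy moves alone to $x+1$ at rate
$$a_x(k)\big(1-e^{-\tau+w(x,0)}\big)>0.$$
Starting from $(0,0)$ and repeating, we reach a pair in $R_\tau$ with $w>\tau$. Proposition 4.7 gives $\tau\notin W$. ∎

*Proof of Corollary 4.2.* Condition (3) says exactly that $\tau_*=0$.

(1) ⇒ (2). By (2.3), the closed form of $(P_\tau)$ is $\mathcal E(F)=E\int_0^T\|D_tF\|^2dt$. By (2.4), $\mathcal E(\phi(F))\le\mathcal E(F)$ whenever $|\phi'|\le1$. Take $\phi(x)=\sqrt{x^2+\varepsilon}$ and let $\varepsilon\downarrow0$. Lower semicontinuity gives $|F|\in\mathbb D_{1,2}$ and $\mathcal E(|F|)\le\mathcal E(F)$. By the first Beurling–Deny criterion [6, Theorem 1.3.2], this is equivalent to positivity of every $P_\tau$.

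(2) ⇒ (3). This follows from parts (1) and (2) of Theorem 4.1.

(3) ⇒ (1). In a ranked frame, $a_i=a$ does not depend on $i$. The image $\Pi$ of $J$ under $\chi_{\alpha(t-)}^{-1}$ has the deterministic compensator $a(y)\kappa(dy)\,dt$. It is therefore a Poisson measure [12, Theorem II.4.8], and it is independent of $B$. Since
$$M(h)=h_0B+\iint h_1a^{-1/2}\,d\widetilde\Pi,$$
the expansion (2.1) is the Wiener–Poisson expansion of $(B,\Pi)$. Thus $D^B$ is the Gaussian derivative, and $D^J_{t,e}$ is the difference operator that adds the point $(t,\chi_{\alpha(t-)}^{-1}(e))$ to $\Pi$. These operators satisfy (2.4); see [8, 10]. ∎

## 5. Applications

**Application 5.1.** Consider a two-state chain with the same atomless Lévy measure in both regimes, as in the control problem of [15, Section 5]. Here $\mathfrak d$ has at most one positive value. By (4.6) and Theorem 4.1, every complete frame satisfies
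$$W\subset\{0\}\cup\Big[\tfrac12\Big|\log\frac{\lambda_{12}}{\lambda_{21}}\Big|,\ \infty\Big),$$
with equality for ranked frames. The chain rules can be achieved only when $\lambda_{12}=\lambda_{21}$.

For a ranked frame, the loss of positivity can be seen directly. Suppose that $\alpha(0)=1$ and $\lambda_{12}>\lambda_{21}$. Let $X=M(\mathbf 1_{\{1\}})$ be the normalized martingale of the chain, and let $G$ be the indicator that $\alpha$ does not jump on $[0,T]$. With $\operatorname{Exp}$ denoting the stochastic exponential,
$$G=e^{-\lambda_{12}T}\operatorname{Exp}\big(-\sqrt{\lambda_{12}}\,X\big)_T,\qquad P_\tau G=e^{-\lambda_{12}T}\operatorname{Exp}\big(-\rho\sqrt{\lambda_{12}}\,X\big)_T.$$
When $\alpha$ jumps exactly twice, $P_\tau G$ has the sign of $1-\rho\sqrt{\lambda_{12}/\lambda_{21}}$. This is negative for $0<\tau<\tau_*$.

**Application 5.2.** Isolated positivity times already occur for nearest-neighbour walks on a cycle. Fix an integer $L\ge1$ and a constant $C>e^{2L}$. On $\{0,\dots,L\}\times\{\pm1\}$, let $(x,b)$ jump to
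$$(\min(x+1,L),-b)\ \text{ at rate }Ce^{-x},\qquad(\max(x-1,0),-b)\ \text{ at rate }e^{x}.$$
The transition graph is a cycle of length $2L+2$. Start at $(0,1)$ and take all $\nu_i=0$.

**Corollary 5.3.** *For the ranked frame of this chain,*
$$W=\Big\{0,\frac12,1,\dots,\frac{L-1}2\Big\}\cup\Big[\frac L2,\infty\Big).$$
*This is the Wallach set of the cone of positive definite real matrices of size $L+1$.*

*Proof.* Upward moves have rank one and downward moves have rank two. Thus $\mathfrak d=|x-y|/2$ and $\tau_*=L/2$.

Joint moves never increase $|x-y|$. If $x\ge y$, the first copy moves up alone, and the second moves down alone, at rates that are positive multiples of $1-e^{(x-y)/2-\tau}$. If $2\tau$ is a positive integer, both rates vanish at $x-y=2\tau$. Hence $|x-y|\le2\tau$ on $R_\tau$.

If $2\tau<L$ is not an integer, the first copy can climb alone from $0$ to $\lceil2\tau\rceil$, where $\mathfrak d>\tau$. Proposition 4.7 gives the result. ∎

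**Application 5.4.** Lemmas 4.4 and 4.5 use only the chaos expansion and the standard Borel structure of $\Omega$. They therefore apply, on the canonical path space, to any normal martingale with the chaotic representation property.

**Theorem 5.5.** *Let $M$ be an $\mathbb R^r$-valued square-integrable martingale on $[0,T]$ with $M_0=0$ and $\langle M^k,M^l\rangle_t=\delta_{kl}t$. Suppose that its iterated integrals span $L^2$ of its natural filtration. Then $W=[0,\infty)$ if and only if $M$ has independent increments. Otherwise $P_\tau$ fails to preserve positivity for all sufficiently small $\tau>0$.*

*Proof.* The martingale $M$ has the predictable representation property, so the structure theorem of Attal and Émery [1] applies. It gives a predictable set $\Sigma_t$ of at most $r$ pairwise orthogonal non-zero vectors with the following properties:

- every non-zero jump $\Delta M_t$ belongs to $\Sigma_t$;
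- the compensator of the jump measure is $\sum_{v\in\Sigma_t}|v|^{-2}\delta_v\,dt$;
- $dM^c_t=\pi_t\,dM_t$, where $\pi_t$ is the orthogonal projection onto $\Sigma_t^\perp$.

For $h\in\mathbb R^r$, put
$$s_t(h)=\max\{h\cdot v:\ v\in\Sigma_t\cup\{0\}\}.$$

Suppose that $W=[0,\infty)$. Let $v_t$ be a predictable selection from $\Sigma_t\cup\{0\}$, and let $X=\int\mathbf 1_{\{v_t\ne0\}}|v_t|^{-1}v_t\cdot dM_t$. This martingale is purely discontinuous. It jumps only when $\Delta M_t=v_t$, and then by $|v_t|$. Under $Q_\tau$ we therefore have
$$|v_t|\,d[X,h\cdot M']_t\le s'_t(h)\,d[X]_t.$$
Restrict to the predictable set $\{|v_t|+s'_t(h)\le n\}$, take compensators, and let $n\to\infty$. This gives $\rho\,h\cdot v_t\le s'_t(h)$. Choosing $v_t$ to attain the maximum, we obtain
$$\rho\,s_t(h)\le s'_t(h)\qquad dt\otimes Q_\tau\text{-a.e.}\tag{5.1}$$

Suppose that $s_t(h)$ is not $dt\otimes P$-a.e. equal to a deterministic function. Then there are rationals $0<a<b$ such that the events $A_t=\{s_t(h)>b\}$ and $C_t=\{s_t(h)<a\}$ satisfy $\int_0^TP(A_t)P(C_t)\,dt>0$. By (5.1), $\int_0^TQ_\tau(A_t\times C_t)\,dt=0$ for all $0<\tau<\log(b/a)$. This contradicts Lemma 4.5.

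Applying this to all rational $h$, we find that the convex hull of $\Sigma_t\cup\{0\}$ is deterministic for a.e. $t$. So is $\Sigma_t$, the set of its non-zero extreme points. The characteristics of $M$ are thus deterministic, which is equivalent to independence of the increments [12, Theorem II.4.15].

Conversely, suppose that $M$ has independent increments. Its characteristics are deterministic and absolutely continuous in time. Take independent martingales $X^0,X^1,X^2$ with independent increments whose characteristics are those of $M$ multiplied by $\rho$, $1-\rho$ and $1-\rho$. The law of $(X^0+X^1,\ X^0+X^2)$ is a $\rho$-coupling. Lemma 4.4 gives $W=[0,\infty)$.

Finally, $W$ is closed and stable under addition. If it contains arbitrarily small positive numbers, it equals $[0,\infty)$. This proves the last assertion. ∎
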